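# Exact frequency limits of rank-based sure independence screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hypothesis testing sure independence screening (HT-SIS) sees each predictor only through its ranks, and it performs especially well on oscillating regression functions. We determine how fast the oscillation may be, for HT-SIS and for every other procedure based on these ranks. Suppose there are $n$ observations, $d$ predictors and $r$ tolerated false positives, and put $L=\log(d/r)$. The smallest variance at which a sinusoid of frequency $tn$ can be retained is asymptotic to $\sigma^2t\sqrt{t^2+4}\sqrt{L/n}$. For frequencies far above $n$, this is also the minimax boundary for a nonparametric class. For a fixed periodic signal, the critical frequency has one of exactly two orders, $n^{5/4}L^{-1/4}$ or $n^{3/2}L^{-1/2}$, and we find its constant. Symmetric waveforms have the smaller limit, even without noise. The exact loss of HT-SIS is obtained for each fixed window size.

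**Keywords and phrases:** ANOVA, concomitants, detection boundary, hidden Markov model, nonparametric regression, ranks.

## 1. Introduction

When predictors greatly outnumber observations, a common first step is to discard those with weak marginal association with the response. Fan and Lv [7] introduced the sure screening property for linear models, and nonparametric versions followed in [6] and [14]. Zambom and Akritas [20] proposed HT-SIS, which sorts the responses by each predictor and computes an ANOVA statistic on overlapping windows. Their theory assumes Lipschitz regression functions and measures the signal by its variance alone. In their simulations, however, the clearest advantage of HT-SIS occurs in Models 5 and 6, and they attribute it to the high frequency of the signal.

This raises the question of how high a frequency can be tolerated. An equispaced design cannot distinguish a sinusoid with $n$ cycles from a constant. With a random design, one can pick out unusually close pairs and work at scales far below $1/n$; see [1] for testing and [17] for variance estimation. The ranks of a random design are an intermediate case. Close pairs exist, but the statistician does not know which pairs they are.

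The closest statistical results concern Chatterjee's coefficient [5], which also sorts the responses by a predictor and is also known empirically to favor oscillating signals. Shi, Drton and Han [18] studied its power under smooth local alternatives. Auddy, Deb and Nandy [2] obtained its detection threshold under regularity conditions that make the bias from the spacings negligible. Versions with many neighbors are analyzed in [15] and [3]. In signal processing, Shapiro and Silverman [16] showed that Poisson sampling is alias-free, in the sense that the covariance sequence of the samples identifies the spectrum. The transform $(1-\mathrm it)^{-h}$ used below underlies their argument. Kumar [13] estimated fields of fixed bandwidth from ordered samples at unknown locations. To our knowledge, none of this work determines the highest frequency detectable from ranks.

In this paper we find that limit, with matching constants in the upper and lower bounds. The lower bounds cover all procedures that use the responses and the predictor ranks, including iterative procedures. For example, a noiseless cosine and a noiseless sawtooth have the critical frequencies

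$$
\frac{\pi n^{5/4}}{(45L)^{1/4}}\qquad\text{and}\qquad\frac{\pi n^{3/2}}{(6L)^{1/2}},\tag{1}
$$

respectively. The proofs rest on a prior for the frequency under which the sorted responses form an exact hidden Markov chain.

Section 2 presents the model and an expansion of its likelihood ratio. Section 3 gives the screening procedure and the exact boundaries. Section 4 treats HT-SIS and its window size, and Section 5 contains a discussion. Proofs are in the Appendix.

## 2. The model and preliminary results

We observe $n$ independent copies of $(Y,X_1,\dots,X_d)$. Let $F_k$ be the distribution function of $X_k$, and put $U_k=F_k(X_k)$ and $m_k(X_k)=E(Y|X_k)$. The centered regression function on the quantile scale is

$$
g_k(u)=E(Y|U_k=u)-EY,\qquad 0\le u\le1,
$$

extended by zero outside $[0,1]$. Its spectral measure is

$$
\mu_k(d\xi)=\frac1{2\pi}\Big|\int_0^1g_k(u)e^{\mathrm i\xi u}du\Big|^2d\xi .
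$$

The total mass of $\mu_k$ is $\operatorname{Var}(m_k(X_k))$, the signal strength used in [20]. A selected predictor with $g_k=0$ is a false positive. We tolerate $r\ge1$ false positives on average and wish to retain up to $d_0$ active predictors. For fixed $\sigma,b>0$, consider the following conditions.

- **C1:** Every $F_k$ is continuous.
- **C2:** For all $k$ and real $s$, $E[\exp\{s(Y-m_k(X_k))\}|X_k]\le e^{s^2\sigma^2/2}$ and $\sup|g_k|\le b$.
- **C3:** $L=\log(d/r)\to\infty$, $L=o(n)$ and $\log d_0=o(L)$.

These conditions allow heteroscedastic errors and arbitrary dependence among the predictors. Throughout, $a_n\ll b_n$ means $a_n/b_n\to0$.

Fix $k$, suppress it from the notation, and let $Y_{[1]},\dots,Y_{[n]}$ be the responses sorted by $X_k$. For summable weights $w=(w_h)_{h\ge1}$, define

$$
Q_w=\sum_{i<j}w_{j-i}(Y_{[i]}-\bar Y)(Y_{[j]}-\bar Y),
$$

and let $Q_w^\circ$ be the same sum with $EY$ in place of $\bar Y$. Put

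$$
z(u)=\frac1{1-\mathrm iu},\qquad \psi_w(u)=\sum_{h\ge1}w_h\operatorname{Re}z(u)^h .
$$

The first lemma shows that $\psi_w$ is the frequency response of the statistic. It requires no smoothness.

**Lemma 1.** *Assume C1–C2, and let $w_h=0$ for $h>H$, with $H$ fixed. For large $n$,*

$$
\Big|\frac{EQ_w^\circ}{n}-\int\psi_w(\xi/n)\,\mu(d\xi)\Big|\le\frac{C_H\|w\|_1}{n}\int\frac{\mu(d\xi)}{1+(\xi/n)^2}.
$$

The lower bounds use the following chain. Let $(G_\theta)$ be a $2\pi$-periodic Markov kernel on $\mathbb R$, and let $\bar G$ be its average over a period. Let $\Theta_0$ be uniform on $[0,2\pi)$ and let $E_1,E_2,\dots$ be standard exponential, all independent. Given the phases, draw the responses independently according to

$$
\Theta_i=\Theta_{i-1}+tE_i \pmod{2\pi},\qquad Y_i\sim G_{\Theta_i},\qquad i=1,\dots,n.\tag{2}
$$

Write $P_1$ for the law of $(Y_1,\dots,Y_n)$, and put $P_0=\bar G^{\otimes n}$ and $\Lambda=dP_1/dP_0$. For weak sinusoidal signals the information has the closed form

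$$
J(t)=\frac{2}{t^2(t^2+4)}.
$$

**Theorem 1.** *Let $G_\theta=N(a\cos\theta,1)$, where $a,t>0$ depend on $n$, $a+a/t\to0$ and $nt^2\to\infty$. Put $\Delta^2=n(a^2/2)^2J(t)$. Then, under $P_1$,*

$$
\log\Lambda=\Delta Z_n+\big(\tfrac12+o_p(1)\big)\Delta^2,\qquad Z_n\xrightarrow{d}N(0,1).
$$

Here $t$ may tend to zero or to infinity, and $\Delta$ may diverge.

## 3. The screening procedure and main results

A *rank procedure* is a possibly randomized set $\hat I\subseteq\{1,\dots,d\}$ computed from the responses and the ranks within each predictor. It is *valid* if its expected number of false positives is at most $r$ under every distribution satisfying C1–C2. With $L'=\log(6d/r)$, define

$$
\hat I_w=\Big\{k:\ Q_{w,k}>\sigma^2\big(\|w\|_2\sqrt{2nL'}+8\|w\|_1L'\big)\Big\}.\tag{3}
$$

Part (a) of the next lemma shows that $\hat I_w$ is valid for every $n$. Write $\|w\|_*=\sum_hh|w_{h+1}-w_h|$, and note that $\|w\|_1\le\|w\|_*$.

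**Lemma 2.** *Assume C1–C2.*

*(a) If $g=0$, then $P\{Q_w>\sigma^2(\|w\|_2\sqrt{2nx}+8\|w\|_1x)\}\le6e^{-x}$ for all $x>0$.*

*(b) Let $\beta=\sup|g|$ and $1\le x\le n$. With probability at least $1-Ce^{-x}$, both $Q_w$ and $Q_w^\circ$ differ from $EQ_w^\circ$ by at most*

$$
C\sigma^2\|w\|_1x+C\big(\sigma^2\|w\|_2+\sigma\beta\|w\|_1+\beta^2\|w\|_*\big)\sqrt{nx}.
$$

Let $\mathcal G$ be a class of functions depending on $n$. In the next two definitions, distributions range over those satisfying C1–C2.

- $\mathcal G$ is *screenable* if some valid procedure has $P(I_0\subseteq\hat I)\to1$, uniformly over distributions and sets $I_0\subseteq\{k:g_k\in\mathcal G\}$ with $|I_0|\le d_0$.
- $\mathcal G$ is *lost* if every valid procedure has $\inf P(k\in\hat I)\to0$, where the infimum is over $k$ and distributions with $g_k\in\mathcal G$.

Write the nominal frequency as $\omega=tn$. We consider true frequencies $\Omega$ satisfying

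$$
|\Omega/\omega-1|\le\sqrt{L/n}.\tag{4}
$$

Let $\mathcal C(\omega,V)$ consist of the functions $a\cos(\Omega u+\phi)$, centered on $[0,1]$, with $a^2/2\ge V$, any phase $\phi$, and $\Omega$ as in (4). Define

$$
V^*=\sigma^2\,t\sqrt{t^2+4}\,\sqrt{L/n}.
$$

**Theorem 2.** *Assume C3 and $(L/n)^{1/2}\ll t\ll(n/L)^{1/4}$. For every fixed $\varepsilon\in(0,1)$, the class $\mathcal C(\omega,(1+\varepsilon)V^*)$ is screenable and the class $\mathcal C(\omega,(1-\varepsilon)V^*)$ is lost. For bounded $t$, the boundary is attained by (3) with $w_h=\operatorname{Re}z(t)^h$.*

**Remark 1.** Suppose that the values $U_k$ were observed. Then a periodogram at integer frequencies, with a sub-Gaussian union bound, would succeed at $V=C(L+\log n)/n$. Thus, when $\log n=O(L)$, reducing the predictors to ranks costs at least a factor of order $t(t+2)\sqrt{n/L}$. This factor diverges throughout the range of Theorem 2.

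For frequencies far above $n$, sinusoids are least favorable in the much larger class

$$
\mathcal B(\omega,V)=\{g:\ \mu([-\omega,\omega])\ge V\}.
$$

This class requires only that variance $V$ be carried by frequencies up to $\omega$.

**Theorem 3.** *Assume C3 and $1\ll t\ll(n/L)^{1/4}$. For every fixed $\varepsilon\in(0,1)$, the class $\mathcal B(\omega,(1+\varepsilon)V^*)$ is screenable by (3) with $w=(1+t^{-1},-1,0,0,\dots)$, and the class $\mathcal B(\omega,(1-\varepsilon)V^*)$ is lost.*

When $t$ reaches the order $(n/L)^{1/4}$, the required signal is no longer small, and its shape matters. Fix any kernel $(G_\theta)$ that is not almost everywhere constant in $\theta$. We impose no moment, density or smoothness assumption on it. Let $\mathcal M(\omega)$ be the set of distributions satisfying C1 such that:

- for one index $k$, the law of $Y$ given $U_k=u$ is $G_{\Omega u+\phi}$, with $\Omega$ as in (4);
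- each other predictor is independent of $Y$, and counts as a false positive if selected.

Define two $2\pi$-periodic functions by

$$
q_1(x)=\pi-x,\qquad q_2(x)=\tfrac12(\pi-x)^2-\tfrac{\pi^2}6,\qquad 0\le x<2\pi .
$$

Let $(\vartheta_i,Y_i)$, $i=1,2,3$, be independent pairs with $\vartheta_i$ uniform on $[0,2\pi)$ and $Y_i\sim G_{\vartheta_i}$. Put

$$
\begin{aligned}
\mathcal S_1&=E[q_1(\vartheta_3-\vartheta_2)\mid Y_1,Y_2,Y_3],\\
\mathcal S_2&=E[q_2(\vartheta_3-\vartheta_2)+q_1(\vartheta_3-\vartheta_2)q_1(\vartheta_2-\vartheta_1)\mid Y_1,Y_2,Y_3].
\end{aligned}
$$

Set $\kappa=2$ if $\mathcal S_1=0$ almost surely, and $\kappa=1$ otherwise. Finally, let

$$
J_G=E\mathcal S_\kappa^2,\qquad \omega^*=n\Big(\frac{nJ_G}{2L}\Big)^{1/(2\kappa)}.
$$

**Theorem 4.** *We have $0<J_G<\infty$. Under C3, the following hold for every fixed $\varepsilon\in(0,1)$.*

*(a) If $n\ll\omega\le(1-\varepsilon)\omega^*$, there is a rank procedure with $o(r)$ expected false positives and $P(k\in\hat I)\to1$, uniformly over $\mathcal M(\omega)$.*

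*(b) If $\omega\ge(1+\varepsilon)\omega^*$, every rank procedure with at most $r$ expected false positives throughout $\mathcal M(\omega)$ has $\inf_{\mathcal M(\omega)}P(k\in\hat I)\to0$.*

The reason for the dichotomy is that the phase difference of two neighbors has density $1+q_1/t+q_2/t^2+\cdots$ relative to the uniform law. Since $q_1$ is odd, the first-order term is visible only if the waveform has a direction. In particular, if $G_{c-\theta}=G_\theta$ for some $c$, reflecting all phases shows that $\mathcal S_1=0$. The second-order term never vanishes, so there is no third case.

**Remark 2.** The constants in (1) follow from the series $q_1(x)=2\sum_{m\ge1}m^{-1}\sin mx$ and $q_2(x)=2\sum_{m\ge1}m^{-2}\cos mx$. For the sawtooth $Y=\vartheta$, we have $\kappa=1$ and $J_G=\pi^2/3$. For $Y=\cos\vartheta$, conditioning averages over the signs of the phases, so $\kappa=2$ and

$$
\mathcal S_2=2\sum_{m\ge1}\frac{\cos m\vartheta_2\cos m\vartheta_3}{m^2}-\rho(\vartheta_2,\vartheta_1)\rho(\vartheta_2,\vartheta_3),\qquad \rho(x,y)=2\sum_{m\ge1}\frac{\sin mx\cos my}{m}.
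$$

The two terms are orthogonal, and $E\rho(x,\vartheta_1)^2=x(\pi-x)$ on $[0,\pi]$. Hence $J_G=\pi^4/90+\pi^4/30=2\pi^4/45$.

## 4. The choice of the window size

We recall HT-SIS for a fixed odd window size $p\ge3$, using the $N=n-p+1$ complete windows. Let $\bar Y_i$ be the mean of $Y_{[i]},\dots,Y_{[i+p-1]}$, and let $\bar Y_\cdot$ be the mean of the $\bar Y_i$. The statistic and variance estimator of [20], which build on [19], are

$$
T=\frac p{N-1}\sum_{i=1}^N(\bar Y_i-\bar Y_\cdot)^2-\frac1{N(p-1)}\sum_{i=1}^N\sum_{j=i}^{i+p-1}(Y_{[j]}-\bar Y_i)^2,
$$

$$
\hat v=\frac{2p(2p-1)}{3(p-1)}\,\frac1{4(n-3)}\sum_{j=2}^{n-2}(Y_{[j]}-Y_{[j-1]})^2(Y_{[j+2]}-Y_{[j+1]})^2 .
$$

The predictor is retained when $\sqrt n\,T/\sqrt{\hat v}\ge\Phi^{-1}(1-r/d)$. Define

$$
\psi_p(u)=\frac{1-\operatorname{Re}z(u)^{p-1}}{u^2},\qquad c_p=\sqrt{\frac{p(p-1)(2p-1)}3}.
$$

**Theorem 5.** *Assume C1–C3, $\operatorname{Var}(Y|X_k)=\sigma^2$ and $\sup|g_k|\to0$. Then*

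$$
\frac{\sqrt n\,T}{\sqrt{\hat v}}=(1+o_p(1))\frac{\sqrt{2n}}{c_p\sigma^2}\int\psi_p(\xi/n)\,\mu_k(d\xi)+O_p(1).\tag{5}
$$

*In particular, let $g_k$ be a sinusoid of amplitude $a$ with frequency as in Theorem 2, and put $V_p^*=\sigma^2c_p\sqrt{L/n}/\psi_p(t)$. The probability that HT-SIS retains it tends to one if $a^2/2\ge(1+\varepsilon)V_p^*$, and to zero if $a^2/2\le(1-\varepsilon)V_p^*$.*

Theorem 5 concerns retention only. By Lemmas 1 and 2, the valid procedure (3) with the triangular weights $w_h=(p-h)_+$ has the same boundary. Table 1 evaluates the loss $V_p^*/V^*$.

**Table 1.** *Signal variance needed by HT-SIS, relative to the best rank procedure.*

| $t=\omega/n$ | 0.1 | 0.25 | 0.5 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $p=3$ | 5.4 | 2.3 | 1.5 | 1.4 | 2.0 | 3.2 |
| $p=5$ | 4.0 | 1.9 | 1.6 | 2.8 | 5.4 | 7.7 |
| $p=11$ | 2.9 | 2.2 | 6.6 | 12.4 | 19.6 | 27.7 |

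Since $\psi_p>0$ and $\psi_p(u)\sim u^{-2}$ as $u\to\infty$, every fixed window achieves the optimal order when $t$ is bounded away from zero. This holds even when a typical gap between observations contains many cycles. The window affects only the constant, which tends to $c_p$.

The positivity of $\psi_p$ comes from the triangular weights that overlapping windows produce. Equal weights on the first $M\ge3$ lags give the response $\operatorname{Im}z(u)^M/u$, which changes sign at $u=\tan(\pi/M)$.

## 5. Discussion

The ranks of a random design carry information at frequencies polynomially larger than the sample size, and the ANOVA statistic of [20] extracts the right order of this information for weak sinusoidal signals. Attaining the best constant requires different weights. At very high frequencies, the optimal procedure in Theorem 3 gives second neighbors a negative weight.

The results are asymptotic, and frequency is measured on the quantile scale. Procedure (3) uses the bound $\sigma$, and the procedure in Theorem 4 uses the waveform. We have not determined the exact constant for $\mathcal B(\omega,V)$ when $t$ is bounded.

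## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change between appearances. We use three published inequalities.

- **Bounded differences** [11]. If a function of $n$ independent variables changes by at most $D$ when one variable changes, then it exceeds its mean by $D\sqrt{nx/2}$ with probability at most $e^{-x}$.
- **Quadratic forms** [10]. If $\epsilon$ has independent centered $\sigma$-sub-Gaussian coordinates, then $P\{|W\epsilon|>\sigma(\|W\|_F+\sqrt{2x}\|W\|_{\rm op})\}\le e^{-x}$.
- **Freedman's inequality** [8]. For a martingale started at zero with increments bounded by $D$, the probability that it exceeds $x$ while its predictable variation is at most $v$ is at most $\exp\{-x^2/(2v+2Dx)\}$.

We also use that, for fixed $m$ and large $n$,

$$
\big|(1-x/n)_+^{n-m}-e^{-x}\big|\le Cn^{-1}e^{-x/4},\qquad x\ge0.\tag{6}
$$

Indeed, both terms are at most $e^{-x/2}$, and for $x\le n/2$ their logarithms differ by at most $C(x+x^2)/n$.

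### A.1. Auxiliary lemmas

**Lemma 3.** *The weights $w_h=\operatorname{Re}z(t)^h$ satisfy*

$$
\|w\|_2^2=J(t),\qquad\|w\|_1\le\frac3{t^2},\qquad\sum_hhw_h^2\le\frac3{t^4},\qquad\|w\|_*\le\frac{4(1+t^2)}{t^3}.
$$

*Proof.* Write $z=z(t)$. Then $\sum_h|z|^{2h}=t^{-2}$ and $\operatorname{Re}\sum_hz^{2h}=-(t^2+4)^{-1}$. The average of these two numbers is $\|w\|_2^2$. The bounds follow by summing geometric series, using $w_1=|z|^2=(1+t^2)^{-1}$, $|w_h|\le|z|^h$ and $|w_{h+1}-w_h|\le t|z|^{h+1}$. □

**Lemma 4.** *Let $g$ be the centered version of $a\cos(\Omega u+\phi)$, with $\Omega\to\infty$. Uniformly in $s\in[0,1]$,*

$$
\int g(u)g(u+s)\,du=\frac{a^2}2\{(1-s)\cos\Omega s+O(1/\Omega)\}.
$$

*For fixed $\delta\in(0,1)$, $\mu\{\xi:||\xi|-\Omega|>\delta\Omega\}=O(a^2/\Omega)$. Consequently, if $\omega\to\infty$ and C3 holds, then for large $n$*

$$
\mathcal C(\omega,V)\subseteq\mathcal B((1+\delta)\omega,(1-\delta)V).\tag{7}
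$$

*Proof.* The centering constant is $O(a/\Omega)$, so the product formula for cosines gives the first claim. The Fourier transform of the uncentered function is bounded by $a/|\xi-\Omega|+a/|\xi+\Omega|$, which gives the second. Taking $s=0$ and using (4) gives (7). □

**Lemma 5.** *Assume C3. Let $\mathbb P_{k,\Omega,\phi}$ be the model with independent uniform predictors and $Y|\mathbf X\sim G_{\Omega X_k+\phi}$. Suppose that, in the chain (2), $P_1\{\log\Lambda>(1-\delta)L\}\to0$ for some fixed $\delta>0$. If a rank procedure has $E|\hat I|\le r+1$ for all $k$, all $\phi$ and all $\Omega$ in (4), then $\inf\mathbb P_{k,\Omega,\phi}(k\in\hat I)\to0$ over the same set.*

*Proof.* Take $\phi$ uniform and $\Omega=t\Gamma$, where $\Gamma\sim\mathrm{Gamma}(n+1,1)$, independently of each other and of the predictors. By Chebyshev's inequality, (4) fails with probability $O(1/L)$.

By the classical representation of uniform spacings, multiplying $n$ uniform order statistics by $\Gamma$ gives the partial sums of independent standard exponentials. Hence, under the mixture $\mathbb P_k$, the responses sorted by $X_k$ have exactly the law $P_1$. They are also independent of all the rank vectors. Let $\mathbb P_0$ make the responses i.i.d. $\bar G$ and independent of the predictors. For the rank data we then have $d\mathbb P_k/d\mathbb P_0=\Lambda(Y_{[1]},\dots,Y_{[n]})$.

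Put $\tilde I=\hat I$ if $|\hat I|\le2rL$, and $\tilde I=\emptyset$ otherwise. Markov's inequality gives $\mathbb P_k(\tilde I\ne\hat I)=O(1/L)$. Since $|\tilde I|\le 2rL$, some $k$ satisfies $\mathbb P_0(k\in\tilde I)\le2Le^{-L}$. For this $k$,

$$
\mathbb P_k(k\in\tilde I)\le P_1\{\log\Lambda>(1-\delta)L\}+2Le^{-\delta L}\to0 .
$$

The infimum over (4) is at most the prior average conditional on (4), so it also tends to zero. □

### A.2. Proofs of lemmas and theorems

#### Proof of Lemma 1

Given two design points at distance $s$, the number $B$ of other points between them is $\mathrm{Bin}(n-2,s)$. Therefore, for any summable $w$,

$$
EQ_w^\circ=n(n-1)\int_0^1K(s)\gamma(s)\,ds,\qquad K(s)=Ew_{1+B},\tag{8}
$$

where $\gamma(s)=\int g(u)g(u+s)du=\int\cos(\xi s)\mu(d\xi)$. With $x=ns$, the coefficient of $w_h$ in $EQ^\circ_w/n$ is $\int_0^\infty f_{n,h}(x)\gamma(x/n)dx$, where

$$
f_{n,h}(x)=\frac{n-1}n\binom{n-2}{h-1}\Big(\frac xn\Big)^{h-1}\Big(1-\frac xn\Big)_+^{n-1-h}.
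$$

The gamma density $f_h(x)=x^{h-1}e^{-x}/(h-1)!$ has cosine transform $\operatorname{Re}z(u)^h$. By (6), the difference $D=f_{n,h}-f_h$ and its first two derivatives are bounded by $Cn^{-1}(1+x)^he^{-x/4}$. Two integrations by parts give

$$
\int_0^\infty D(x)\cos(ux)\,dx=-\frac1{u^2}\Big\{D'(0)+\int_0^\infty D''(x)\cos(ux)\,dx\Big\}.
$$

Together with the bound on $\int|D|$, this shows that the left side is at most $C/\{n(1+u^2)\}$ in absolute value. Set $u=\xi/n$, integrate against $\mu$ and sum over $h$. □

#### Proof of Lemma 2

Write the sorted vector $Y_{[\cdot]}-EY$ as $Z=\mathbf g+\epsilon$. Given the design, the coordinates of $\epsilon$ are independent and $\sigma$-sub-Gaussian. Let $W$ be strictly lower triangular with $W_{ji}=w_{j-i}$. Then $Q_w^\circ=Z^TWZ$, $\|W\|_F\le\sqrt n\|w\|_2$ and $\|W\|_{\rm op}\le\|w\|_1$.

Successive conditioning gives $E\exp\{s\epsilon^TW\epsilon-s^2\sigma^2|W\epsilon|^2/2\}\le1$ for all real $s$. Combining Markov's inequality with the bound on $|W\epsilon|$, we obtain for either sign

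$$
P\{\pm\epsilon^TW\epsilon>\sigma^2(\|w\|_2\sqrt{2nx}+2\|w\|_1x)\}\le2e^{-x}.\tag{9}
$$

Let $v=(W+W^T)\mathbf 1$, whose entries are bounded by $2\|w\|_1$. Then

$$
|Q_w-Q_w^\circ|\le|\bar Z|\,|v^TZ|+n\|w\|_1\bar Z^2.\tag{10}
$$

If $g=0$, then $|\bar Z|\le\sigma\sqrt{2x/n}$ and $|v^TZ|\le2\sigma\|w\|_1\sqrt{2nx}$, except with probability $4e^{-x}$. Now (9) and (10) prove (a).

For (b), the cross term $\epsilon^T(W+W^T)\mathbf g$ is conditionally sub-Gaussian with parameter $2\sigma\beta\|w\|_1\sqrt n$. When an observation is deleted, at most $h$ pairs move from lag $h+1$ to lag $h$. So deletion changes $\mathbf g^TW\mathbf g$ by at most $\beta^2(2\|w\|_1+\|w\|_*)$, and the bounded differences inequality applies to this term, whose mean is $EQ^\circ_w$. Finally, use (10) with

$$
|\bar Z|\le C(\sigma+\beta)\sqrt{x/n},\qquad |v^TZ|\le2\|w\|_1(\sigma\sqrt{2nx}+n\beta).
$$

These hold except with probability $Ce^{-x}$. Since $x\le\sqrt{nx}$, part (b) follows. □

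#### Proof of Theorem 1

We use the standard prediction decomposition of a hidden Markov likelihood [4]. Let $\langle\cdot\rangle$ denote the average over $\theta\in[0,2\pi)$, and let $\|\cdot\|$ be the $L^2(P_1)$ norm. Put $\mathcal F_i=\sigma(Y_1,\dots,Y_i)$, $\eta=a+a/t$, $J=J(t)$ and $w_h=\operatorname{Re}z(t)^h$.

*Step 1: the filter.* Let $\pi_i=1+\delta_i$ be the density of $\Theta_i$ given $\mathcal F_{i-1}$, relative to the uniform law. Put $b_i=\langle\delta_i\cos\theta\rangle$ and

$$
f_y(\theta)=\exp\{ay\cos\theta-\tfrac12a^2\cos^2\theta\},\qquad\chi_i=\frac{f_{Y_i}}{\langle\pi_if_{Y_i}\rangle}-1 .
$$

The function $\chi_i$ is even, $\langle\pi_i\chi_i\rangle=0$, and $E(\chi_i(\theta)|\mathcal F_{i-1})=0$ for each $\theta$. With $M_i=Ce^{C|Y_i|}$, Taylor's formula gives, uniformly in $\theta$,

$$
|\chi_i|\le aM_i,\qquad|\chi_i-aY_i(\cos\theta-b_i)|\le a^2M_i,\qquad1+\chi_i\ge M_i^{-1}.\tag{11}
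$$

Given $\mathcal F_{i-1}$, the law of $Y_i$ is a mixture of laws $N(m,1)$ with $|m|\le a$. Hence each conditional moment of $M_i$ is bounded. Let $H_i$ be the distribution function of this mixture, and put $\zeta_i=\Phi^{-1}(H_i(Y_i))$. Then $\zeta_i$ is standard normal, is independent of $\mathcal F_{i-1}$, and satisfies $|\zeta_i-Y_i|\le a$.

The density of $\Theta_i$ given $\mathcal F_i$ is $\pi_i(1+\chi_i)$. One step of (2) multiplies the $m$-th trigonometric moment by $z(mt)$. Since $\delta_1=0$, we have for $m\ge1$

$$
\langle\delta_ie^{\mathrm im\theta}\rangle=\sum_{h=1}^{i-1}z(mt)^h(A_{i-h,m}+\mathrm iB_{i-h,m}),\qquad A_{j,m}+\mathrm iB_{j,m}=\langle\pi_j\chi_je^{\mathrm im\theta}\rangle.\tag{12}
$$

For each $m$, the real variables $A_{j,m}$ and $B_{j,m}$ are martingale differences with norms at most $Ca$. Orthogonality, the identity $\sum_h|z(mt)|^{2h}=(mt)^{-2}$ and Parseval's identity give $E\langle\delta_i^2\rangle\le Ca^2/t^2$.

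*Step 2: the even part.* As $\chi_j$ is even, $B_{j,m}=\langle\delta_j\chi_j\sin m\theta\rangle$, so $\|B_{j,m}\|\le Ca^2/t$. Taking real parts in (12) yields

$$
\Big\|\langle\delta_i\cos m\theta\rangle-\sum_{h<i}\operatorname{Re}z(mt)^hA_{i-h,m}\Big\|\le\frac{Ca^2}{mt^2}\le\frac{Ca\eta\sqrt J}m.\tag{13}
$$

By Lemma 3, the sum in (13) has norm at most $Ca\sqrt{J(mt)}\le Ca\sqrt J/m$. Thus the even part $\delta_i^e$ of $\delta_i$ satisfies

$$
E\langle(\delta_i^e)^2\rangle\le Ca^2J.\tag{14}
$$

Next, $A_{j,1}=\langle\chi_j\cos\theta\rangle+\langle\delta_j\chi_j\cos\theta\rangle$. By (11), the martingale differences $A_{j,1}-a\zeta_j/2$ have norms at most $Ca\eta$. So (13) with $m=1$ gives

$$
\|b_i-aS_i/2\|\le Ca\eta\sqrt J,\qquad S_i=\sum_{h<i}w_h\zeta_{i-h}.\tag{15}
$$

*Step 3: the likelihood ratio.* We have

$$
\Lambda^{-1}=\prod_i\frac{\langle f_{Y_i}\rangle}{\langle\pi_if_{Y_i}\rangle}=\prod_i(1-u_i),\qquad u_i=-\langle\chi_i\rangle=\langle\delta_i^e\chi_i\rangle .
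$$

The $u_i$ are martingale differences. By (11), (14) and (15),

$$
\|u_i-\tfrac12a^2\zeta_iS_i\|\le C\eta a^2\sqrt J .
$$

For $u<1$ we have $|\log(1-u)+u+u^2/2|\le|u|^3\max\{1,(1-u)^{-1}\}$. At $u=u_i$ this bound is at most $a^3M_i^4\langle(\delta_i^e)^2\rangle$, whose mean is $O(a^5J)$. Use orthogonality for the linear terms and the Cauchy–Schwarz inequality for the squares. This gives

$$
\log\Lambda=\frac{a^2}2\sum_i\zeta_iS_i+\frac{a^4}8\sum_i\zeta_i^2S_i^2+O_p(\eta\Delta+\eta\Delta^2).\tag{16}
$$

The Gaussian quadratic form $\sum S_i^2$ has mean within $\sum hw_h^2$ of $nJ$, and variance at most $2\|w\|_1^2nJ$. Since $nt^2\to\infty$, we have $t^{-4}=o(nJ)$. Lemma 3 therefore gives $\sum S_i^2/(nJ)\to1$ in probability. Also, $\operatorname{Var}\sum(\zeta_i^2-1)S_i^2\le6nJ^2$, so $\sum\zeta_i^2S_i^2/(nJ)\to1$ in probability.

Finally, $\sum E(\zeta_iS_i)^4\le9nJ^2$. The martingale central limit theorem [9, Chapter 3] gives $\sum\zeta_iS_i/\sqrt{nJ}\xrightarrow{d}N(0,1)$. Substitution in (16) completes the proof. □

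#### Proof of Theorems 2 and 3

*Lower bounds.* Take $a^2/2=(1-\varepsilon)V^*$ and $G_\theta=N(a\cos\theta,\sigma^2-a^2)$. The range of $t$ implies $a+a/t\to0$ and $nt^2\to\infty$. By Hoeffding's lemma, the models of Lemma 5 satisfy C2 for all predictors when $n$ is large. After rescaling the responses, Theorem 1 applies with $\Delta^2/2\sim(1-\varepsilon)^2L$. Lemma 5 now proves the lower bound in Theorem 2.

For Theorem 3, apply this result at frequency $\omega/(1+\delta)$, with $\delta$ small relative to $\varepsilon$, and use (7).

In both upper bounds below, we apply Lemma 2(b) with $x=\log d_0+\sqrt L$. Then $x=o(L)$ and $d_0e^{-x}\to0$, so the deviation bound holds simultaneously for all $k\in I_0$ with probability tending to one.

*Upper bound in Theorem 3.* With $v=(1+u^2)^{-1}$, we have $\psi_w(u)=v/t+2v(1-v)$. By Lemma 1, $EQ^\circ_w/n$ is at least the $\mu$-integral, at $u=\xi/n$, of

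$$
(t^{-1}-C/n)\,v+2v(1-v).
$$

For large $n$, this function is nonnegative and concave in $v\in[0,1]$. On $|u|\le t$ it is therefore at least

$$
\min\Big\{\frac1t-\frac Cn,\ \frac{2t^2}{(1+t^2)^2}\Big\}=\frac{2-o(1)}{t^2}.
$$

Hence $EQ_w^\circ\ge(1+\varepsilon-o(1))\,2\sigma^2\sqrt{nL}$. The threshold in (3) is asymptotic to $2\sigma^2\sqrt{nL}$, and the deviation bound is $o(\sqrt{nL})$. This proves Theorem 3. By (7), it also proves Theorem 2 when $t\to\infty$.

*Upper bound in Theorem 2 for bounded $t$.* Put $z=z(t)$, $\nu=1-z$ and $n'=n-2$. In (8) we have $K(s)=\operatorname{Re}\{z(1-s\nu)^{n'}\}$. Since $\operatorname{Re}\nu=|\nu|^2=t^2/(1+t^2)$, both $|1-s\nu|$ and $|e^{-s\nu}|$ are at most $e^{-cst^2}$ for $s\in[0,1]$. Also $|1-s\nu-e^{-s\nu}|\le s^2t^2/2$. Therefore

$$
|(1-s\nu)^{n'}-e^{-n's\nu}|\le Cnt^2s^2e^{-cnt^2s}.
$$

Lemma 4 gives $|2\gamma(s)/a^2-\cos(n'ts)|\le s(1+|\Omega-n't|)+C/\Omega$. It follows that

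$$
\frac2{a^2}\int_0^1K\gamma\,ds=\operatorname{Re}\int_0^\infty ze^{-n's\nu}\cos(n'ts)\,ds+O\Big(\frac{1+|\Omega-n't|}{(nt^2)^2}+\frac1{nt^2\Omega}\Big).
$$

The main term equals $\operatorname{Re}\{z\nu/(\nu^2+t^2)\}/n'=J(t)/n'$, which has order $1/(nt^2)$. By (4), $|\Omega-n't|\le t\sqrt{nL}+2t=o(nt^2)$, so the remainder is negligible. Thus

$$
EQ_w^\circ\sim n\frac{a^2}2J(t)\ge(1+\varepsilon)\,\sigma^2\sqrt{2nLJ(t)} .
$$

By Lemma 3 and $nt^2\gg L$, the threshold in (3) is asymptotic to $\sigma^2\sqrt{2nLJ(t)}$. The deviation bound, divided by $EQ^\circ_w$, is at most

$$
C\Big(\sqrt{\frac xL}+\frac x{na^2}+\sqrt{\frac x{na^2}}+\sqrt{\frac x{nt^2}}\Big).
$$

This tends to zero because $na^2\ge ct\sqrt{nL}\gg L$.

For a general sequence $t$, every subsequence has a further subsequence on which $t$ is bounded or tends to infinity. Hence the best worst-case retention probability tends to one along the full sequence. □

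#### Proof of Theorem 4

The functions $\mathcal S_1,\mathcal S_2$ are bounded, and $J_G>0$ by definition if $\kappa=1$. If $\kappa=2$, choose a bounded $f$ for which $F(\theta)=\int f\,dG_\theta$ is not almost everywhere constant. Since $q_1$ has mean zero, the Fourier series of $q_2$ gives

$$
E[\mathcal S_2f(Y_2)f(Y_3)]=\sum_{m\ne0}m^{-2}|\hat F(m)|^2>0 .
$$

Thus $J_G>0$ in both cases. Write $\mathcal S=\mathcal S_\kappa$ and $\varsigma(y_1,y_2)=\int\mathcal S(y_1,y_2,y)^2\,\bar G(dy)$. Note that $\mathcal S$ has $\bar G$-mean zero in its last argument, and that $t\to\infty$ in both parts of the theorem.

*Step 1: expansion of the likelihood.* Relative to the uniform law, a step of (2) has density

$$
q(x)=\frac{2\pi}t\frac{e^{-x/t}}{1-e^{-2\pi/t}}=1+\frac{q_1(x)}t+\frac{q_2(x)}{t^2}+O(t^{-3}),
$$

uniformly on $[0,2\pi)$. Let $\ell_y$ be the conditional law of $\vartheta_1$ given $Y_1=y$. The likelihood ratio of $m$ consecutive responses in (2) is

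$$
\Lambda_m(y_1,\dots,y_m)=\int\prod_{i=2}^mq(\theta_i-\theta_{i-1})\prod_{i=1}^m\ell_{y_i}(d\theta_i).
$$

In particular, almost surely,

$$
\Lambda_2=1+O(t^{-1}),\qquad\Lambda_3-\Lambda_2=\frac{\mathcal S_1}t+\frac{\mathcal S_2}{t^2}+O(t^{-3})=t^{-\kappa}\{\mathcal S+O(t^{-1})\}.\tag{17}
$$

Write $\Lambda_i/\Lambda_{i-1}=1+e_i$. Then $1+e_i=\int\pi_i\,d\ell_{Y_i}$, where $\pi_1=1$ and

$$
\pi_{i+1}(\theta)=\frac{\int q(\theta-\theta')\pi_i(\theta')\,\ell_{Y_i}(d\theta')}{\int\pi_i\,d\ell_{Y_i}} .
$$

Because $\sup|q-1|\le C/t$, each $\pi_i$ is within $C/t$ of $1$. For the same reason, the update is $(C/t)$-Lipschitz in the supremum norm on functions with values in $[1/2,2]$. Restarting the recursion from $\pi_{i-2}=1$ therefore changes $\pi_i$ by $O(t^{-3})$. After the restart, the ratio is $\Lambda_3/\Lambda_2$ evaluated at $(Y_{i-2},Y_{i-1},Y_i)$. By (17),

$$
e_i=t^{-\kappa}\{\mathcal S(Y_{i-2},Y_{i-1},Y_i)+O(t^{-1})\},\qquad i\ge3.\tag{18}
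$$

*Step 2: proof of (b).* Under $P_1$, the conditional law of $Y_i$ given the past has density $1+e_i$ relative to $\bar G$. Since $\int e_i\,d\bar G=0$, (18) gives

$$
E_1[\log(1+e_i)\mid Y_1,\dots,Y_{i-1}]=\tfrac12t^{-2\kappa}\{\varsigma(Y_{i-2},Y_{i-1})+O(t^{-1})\}.
$$

The conditional variances are $O(t^{-2\kappa})$. Each conditional density is $1+O(1/t)$, so the bounded variables $\varsigma(Y_{i-2},Y_{i-1})$ have means $J_G+O(1/t)$ and covariances $O(1/t)$ at lags of two or more. Their average therefore converges to $J_G$ in probability. Hence

$$
\log\Lambda=(1+o_p(1))\frac{nJ_G}{2t^{2\kappa}}+O_p(1+\sqrt n\,t^{-\kappa}).
$$

If $\omega\ge(1+\varepsilon)\omega^*$, this is at most $\{(1+\varepsilon)^{-2}+o_p(1)\}L$. Lemma 5 proves (b).

*Step 3: false positives in (a).* Retain a predictor if

$$
R=\sum_{i=3}^n\mathcal S(Y_{[i-2]},Y_{[i-1]},Y_{[i]})>(1+\varepsilon/2)\sqrt{2nJ_GL}.
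$$

For a predictor independent of $Y$, the sorted responses are i.i.d. with law $\int_0^1G_{\Omega u+\phi}\,du\le(1+2\pi/\Omega)\bar G$. Since $\Omega\gg n$, their joint law is at most $2P_0$ for large $n$.

Under $P_0$, the partial sums of $R$ form a martingale with bounded increments. Its predictable variation is $\sum_i\varsigma(Y_{i-2},Y_{i-1})$. By bounded differences, this is at most $nJ_G+C\sqrt{nL}$, except with probability $e^{-2L}$. Freedman's inequality and $L=o(n)$ bound the selection probability by $2e^{-2L}+2e^{-(1+\varepsilon/2)L}=o(r/d)$.

*Step 4: retention in (a).* Let $\Psi(\theta_1,\theta_2,\theta_3)$ be the mean of $\mathcal S$ under $G_{\theta_1}\otimes G_{\theta_2}\otimes G_{\theta_3}$. Triples of consecutive design points $u,\ u+s_1,\ u+s_1+s_2$ have intensity

$$
n(n-1)(n-2)(1-s_1-s_2)^{n-3},\qquad 0\le u\le1-s_1-s_2 .
$$

For fixed $s_1,s_2$, the value of $\Psi$ at the three phases is bounded and has period $2\pi/\Omega$ in $u$. Its integral over $u$ is therefore $1-s_1-s_2$ times its average over a period, plus $O(1/\Omega)$. These remainders contribute $O(n/\Omega)$ to $ER$.

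What remains is $n-2$ times the mean of $\Psi$ when the first phase is uniform and the spacings have density $n(n-1)(1-s_1-s_2)_+^{n-2}$. By (6), this density is within $O(1/n)$ of $n^2e^{-n(s_1+s_2)}$ in $L^1$. Thus

$$
ER=(n-2)E_1\mathcal S+O(1),
$$

where $E_1$ refers to (2) with step parameter $\Omega/n\sim t$. Since $E_0[\mathcal S\Lambda_2]=0$, (17) gives $E_1\mathcal S=E_0[\mathcal S(\Lambda_3-\Lambda_2)]\sim J_Gt^{-\kappa}$. For $\omega\le(1-\varepsilon)\omega^*$ we obtain

$$
ER\ge(1+\varepsilon-o(1))\sqrt{2nJ_GL}.
$$

Changing one observation changes $R$ by a bounded amount, so $R-ER=O_p(\sqrt n)$ uniformly. This proves (a). □

#### Proof of Theorem 5

Both $T$ and $\hat v$ are shift invariant, so assume $EY=0$. By C2, the sorted responses have uniformly bounded moments, and $\bar Y_\cdot=\bar Y+O_p(1/n)=O_p(n^{-1/2})$. Apart from boundedly many pairs at the ends, a pair at lag $h<p$ lies in exactly $p-h$ windows. Expanding the squares gives

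$$
T=\frac{2}{N(p-1)}Q_w^\circ+O_p(1/n),\qquad w_h=(p-h)_+ .
$$

Write $z=z(u)$. Since $\sum_{h=1}^Mz^h=(\mathrm i/u)(1-z^M)$, summing over $M=1,\dots,p-1$ yields

$$
\sum_hw_hz^h=\frac{\mathrm i(p-1)}u+\frac{1-z^{p-1}}{u^2}.
$$

Hence $\psi_w=\psi_p$. The function $(1+u^2)\psi_p(u)$ is continuous and positive, with limits $p(p-1)/2$ at zero and $1$ at infinity. Lemmas 1 and 2(b) therefore give

$$
Q_w^\circ=(1+O(1/n))\,n\int\psi_p(\xi/n)\,\mu(d\xi)+O_p(\sqrt n).
$$

Given the design, the summands of $\hat v$ are 3-dependent, with bounded variances and means $4\sigma^4+o(1)$. Thus $\hat v\to2c_p^2\sigma^4/(p-1)^2$ in probability, and (5) follows.

For a sinusoid, Lemma 4 shows that all but $O(a^2/\omega)$ of the mass of $\mu$ lies where $|\xi|/\omega$ is within any fixed $\delta$ of one. In the stated range, $1/\omega=o(\psi_p(t))$. The properties of $(1+u^2)\psi_p(u)$ above then give $\int\psi_p(\xi/n)\mu(d\xi)\sim a^2\psi_p(t)/2$. Comparing (5) with $\Phi^{-1}(1-r/d)\sim\sqrt{2L}$ completes the proof. □
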